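# Candidate Removal and Polling in Ranked Choice Voting: Tight Bounds for Short Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

It is NP-hard to tell how far a candidate is from winning a Ranked Choice Voting (RCV) election. A practical remedy is to remove irrelevant candidates and analyze the rest, often on polling data, but nothing guarantees that any candidate can be removed. We prove such a guarantee for single-winner RCV in which each ballot ranks at most $L\ge2$ candidates. Ballots are divisible, distance is the fraction of ballots that must be changed, and we allow an additive error $\varepsilon$.

Every such election can be reduced in polynomial time to $L^{O(1/\varepsilon)}$ candidates while preserving everyone's distance from winning. With high probability, a random poll of $L^{O(1/\varepsilon)}$ voters preserves these distances too. Neither bound depends on the number of candidates. We obtain an additive approximation scheme with running time $2^{L^{O(1/\varepsilon)}}$ times a polynomial.

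In the worst case, these bounds are tight up to the constant multiplying $1/\varepsilon$. Even naming a winner whose margin is $\varepsilon$ can take $L^{\Omega(1/\varepsilon)}$ respondents, and the doubly exponential running time is necessary under the Exponential Time Hypothesis. With two seats and Gregory surplus transfers, no poll size independent of the number of candidates suffices, even for $L=3$.

## 1 Introduction

In single-winner Ranked Choice Voting (RCV), the candidate with the fewest votes is repeatedly eliminated, and each of that candidate's ballots moves to its next remaining choice. Ballots are often much shorter than the list of candidates. New York City, for example, allows five ranks.

How far is each candidate from winning? What should a campaign do if it knows the race only through a poll? Deshpande, Garg and Jacobson [7] study these questions by removing candidates who cannot matter within a given budget, and then searching over elimination orders of the others. The method works well on 110 real elections [8]. As its authors note, however, it may remove nobody. They assess polling error empirically, by bootstrapping.

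A small example shows the difficulty.

| Share of voters | 40% | 2% | 1% for each $i=1,\dots,58$ |
|---|---|---|---|
| Ballot | $[A]$ | $[B]$ | $[Z_i,B]$ |

Candidate $B$ wins by 60% to 40%. If we delete the minor candidates $Z_i$, it takes 10% of the ballots to overturn this result. In the actual election, moving just over 1% from $B$ to $A$ eliminates $B$ at once. Early rounds can thus decide later ones, and such effects can be chained.

We determine how long a chain can be if it must withstand a change of an $\varepsilon$ fraction of the ballots. Throughout, ballots are divisible and rank at most $L\ge2$ candidates.

**Algorithmic framework.** Every election has a reduced version with $L^{O(1/\varepsilon)}$ candidates that preserves each distance from winning, and the margin of victory, within $\varepsilon$. With high probability, so does a random poll of $L^{O(1/\varepsilon)}$ voters. The guarantee holds simultaneously after every possible addition of ballots of length at most $L$ (Theorem 3.2).

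This gives an additive approximation scheme. It also lets a campaign compute, from a poll, a vote addition that secures a margin $\rho>0$ and costs no more than the best addition securing margin $\rho+\varepsilon$ (Theorem 3.3).

**Theoretical analysis.** We prove matching worst-case lower bounds for every $L\ge2$. Predicting a winner with margin $\varepsilon$ requires $L^{\Omega(1/\varepsilon)}$ respondents (Theorem 4.1). Under the Exponential Time Hypothesis (ETH), approximating distances requires time $2^{L^{\Omega(1/\varepsilon)}}$ (Theorem 4.2). The polling guarantee fails for the two-seat Single Transferable Vote (STV) with the transfer rule of [7] (Proposition 4.3).

In a pollster's terms, when the number of candidates is unrestricted, the worst-case margin of error of an RCV poll with $s\ge L$ respondents is

$$\Theta\!\left(\frac{\log L}{\log s}\right).$$

Under plurality it is $\Theta(1/\sqrt s)$. Allowing a second choice therefore raises the worst-case poll size from polynomial to exponential in $1/\varepsilon$. Our constants are large, so these results identify growth rates and are not practical sample-size recommendations.

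### 1.1 Related literature

The closest work is the candidate removal of [7, 8]. It is exact and applies when a data-dependent test succeeds. Ours always applies, at the price of an additive error measured in changed ballots. We use the observation from [7] that later rounds depend on who was eliminated earlier, and not on the order of those eliminations.

Manipulating RCV and computing its margin are NP-hard [1, 15]. Hillebrand et al. [10] show that, with $N$ voters, the margin is NP-hard to approximate within a factor $N^{1-\gamma}$ for every constant $\gamma>0$. Exact methods search over elimination orders and solve a program for each [4, 12]. We use that search after reducing the instance. Tomlinson et al. [14] study how ballot length changes the winner.

Bhattacharyya and Dey [3] study winner prediction from samples under a promised margin $\varepsilon$. For $n$ candidates and constant confidence, their RCV bounds are $O(n^3/\varepsilon^2)$ and $\Omega(1/\varepsilon^2)$, and their plurality bound is $\Theta(1/\varepsilon^2)$. Rosenman and Liang [13] explain why conventional margins of error fit RCV poorly and give a Bayesian alternative. They also observe a real election in which early eliminations are uncertain but immaterial. We know of no earlier guarantee for candidate removal or RCV polling that depends only on ballot length and accuracy.

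Several tools below are standard. Averaging over cutoffs resembles the shifting technique [11]. Lemma 2.1(iii) is the usual solid-coalition argument [6]. The lower bounds use the dyadic maximal inequality and the birthday argument from distribution testing [9]. Encoding choices by tied eliminations goes back to [1, 5].

## 2 Model

### 2.1 Notation and framework

There are $n$ candidates. A *ballot* is a list of distinct candidates, possibly blank. It is *short* if it has at most $L$ entries, and a *bullet* if it has one. An *election* $E$ assigns nonnegative weights to ballots, with total $|E|$. It is short if all its ballots are. Algorithms receive rational weights in binary.

For $c\in S$, the *tally* $V_E(c,S)$ is the weight of ballots whose first entry in $S$ is $c$. Let $f_E(c)$ be the weight of ballots that rank $c$ first, and $a_E(c)$ the weight of those that mention $c$.

A *final segment* of an ordering $\pi$ of the candidates consists of some candidate and everyone after it. The order $\pi$ is *valid* for $E$ if, in each final segment, the first member has a smallest tally. The last candidate of $\pi$ wins. For $1\le k<n$, the ordered list of the last $k$ candidates is the *top $k$*. There are no surplus transfers, as in the top-two case study of [7].

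A *goal* $G$ is a nonempty set of possible top-$k$ lists. An election *meets* $G$ if some valid order has its top $k$ in $G$. The weight that must be replaced to meet $G$ is

$$\Delta(E,G)=\min\Big\{\sum_b\big(E'(b)-E(b)\big)^+ \;:\; |E'|=|E|,\ E'\text{ meets }G\Big\}.$$

Replacement ballots may have any length. We write $\operatorname{gap}(E,c)$ when the goal is that $c$ is in the top $k$, and $\operatorname{mar}(E,c)$ when the goal is that it is not. For $k=1$, these are the distance from winning and the margin of victory.

Arbitrarily light bullets can make any valid order the only one. Thus, by Lemma 2.2 below, fixing a tie-breaking rule gives the same infimum.

A *poll of size $s$* from $P$ consists of $s$ independent ballots drawn in proportion to weight, each given weight $|P|/s$.

### 2.2 Structural properties of the count

Fix a valid order for $E$. The *level* $\ell(c)$ is the tally of $c$ in the final segment that starts with $c$. Put $S_x=\{c:\ell(c)\ge x\}$.

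**Lemma 2.1.**

(i) Levels are nondecreasing along the order, so each nonempty $S_x$ is a final segment.

(ii) We have $f_E(c)\le\ell(c)\le a_E(c)$. If $c\in S_x$, then $x\le V_E(c,S_x)\le\ell(c)$.

(iii) Suppose a set $W$ intersects $S_x$, and ballots of weight $y$ list all of $W$ before any other member of $S_x$. Then $W$ intersects $S_y$.

*Proof.* A candidate's tally never falls as others are eliminated, and the eliminated candidate has a smallest tally. This gives (i) and (ii). For (iii), the last surviving member of $W$ holds all the specified ballots. ∎

**Lemma 2.2.** If $F$ meets $G$ and arises from $E$ by removing weight at most $x$ and adding weight at most $x$, then $\Delta(E,G)\le x$.

*Proof.* If $|F|>|E|$, scale $F$ down, which does not increase the added weight. If $|F|<|E|$, add blanks, which does not increase the removed weight. Valid orders are unchanged. Once the totals agree, the added and removed weights are equal. ∎

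## 3 Algorithmic Framework

Fix $L\ge2$ and $0<\varepsilon\le1$, and put

$$R=\big\lceil\max\{k^4,\;L^{20/\varepsilon}\}\big\rceil,\qquad \eta=R^{-3}.$$

Full proofs for this section are in Appendix A.

### 3.1 Skipping the early rounds

Suppose one election has nearly the right tallies for the last $R$ rounds of another. We show that it can cheaply be made to reach those rounds.

**Lemma 3.1.** Let $\pi$ be valid for $E$, where $|E|\le1$. Let $F=F_0+X$, where $F_0$ is short and $|F_0|\le1$. Suppose that

(a) $|V_F(c,S)-V_E(c,S)|\le\eta$ for every final segment $S$ of $\pi$ with $|S|\le R$ and every $c\in S$;

(b) $f_{F_0}(c)\le f_E(c)+\eta$ for every $c$.

By adding bullets to $F$ and deleting entries from ballots, we can obtain an election $F^*$ whose valid orders all have the same top $k$ as $\pi$. The bullets and the altered part of $F_0$ together weigh at most $3\varepsilon/4$. If the weights in $F_0$ and $X$ are multiples of $1/N$, with $N\ge R^3$, this can be maintained.

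*Proof sketch.* Choose a level $\theta$ and aim to reach the set $S_\theta$. Protect its members up to level $\theta/L$. Remove the first choices of every outsider who could last that long. Any one cutoff may be expensive, but the cost integrates to $O(\log L)$ against $d\theta/\theta$. Some cutoff therefore costs $O(\log L/\log R)$. ∎

### 3.2 Reducing the candidates and the voters

Put $\zeta=1/(5R^4)$. Call $c$ *major* in $P$ if $a_P(c)>\zeta|P|$, and *minor* otherwise. The *reduced election* $P^\flat$ is built as follows.

1. Greedily divide the minor candidates into at most $1/\zeta+1$ groups, each of first-choice weight at most $2\zeta|P|$. Choose a representative in each group.
2. Delete every minor candidate who appears after the first position of a ballot.
3. Replace every minor first choice by its group's representative.

The representatives record which votes reach a major candidate only by transfer. Plain deletion lost this information in the introductory example.

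**Theorem 3.2.** Let $P$ be short. Then $P^\flat$ mentions at most $R^5$ candidates, and $P'=P^\flat$ satisfies

$$\big|\Delta(P+A,G)-\Delta(P'+A,G)\big|\le\varepsilon\,|P+A|\quad\text{for every short }A\text{ and every goal }G.\tag{1}$$

A poll $P'$ of size $s\ge R^{20}$ also satisfies (1), with probability at least $1-1/R$.

*Proof sketch.* Any removal of ballots from one election can be imitated in the other, with nearly the same effect on major candidates. For polls, this follows from concentration and minimax duality. Minor candidates contribute little to the last $R$ rounds. Lemma 3.1 then makes the imitation reach the same top $k$. ∎

### 3.3 Optimal strategies under imperfect information

A *strategy* for $c$ is a short election $A$ of added ballots, with cost $|A|$. For $|P|=1$, call it *$\rho$-robust* if $\operatorname{mar}(P+A,c)\ge\rho$. Such a strategy succeeds under every change of weight less than $\rho$, among either the existing or the added voters.

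**Theorem 3.3.** Let $P$ be short, with $|P|=1$. In time $2^{R^{O(1)}}$ times a polynomial in the input size, one can

(i) compute $\operatorname{gap}(P,c)$ and $\operatorname{mar}(P,c)$ within $\varepsilon$;

(ii) given $0<\rho\le1$, find a $\rho$-robust strategy that uses $R^{O(1)}$ distinct ballots and costs no more than any $(\rho+\varepsilon)$-robust strategy.

Both tasks can also be done from a poll of size $R^{O(1)}$, with probability at least $1-1/R$.

*Proof sketch.* For (i), solve the reduced or polled election exactly. For (ii), apply Theorem 3.2 a second time, now polling the strategy. This leaves few enough strategies to enumerate. ∎

In large electorates, little depends on the divisibility of ballots.

**Proposition 3.4.** Let $P$ consist of $N\ge R^{20}$ short ballots of unit weight. Under any tie-breaking rule, the least number of whole ballots that must be replaced to achieve $G$ lies between $\Delta(P,G)$ and $\Delta(P,G)+2\varepsilon N$.

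## 4 Theoretical Analysis of the Limits

In Sections 4.1 and 4.2, $k=1$. Full proofs are in Appendix B.

### 4.1 Poll size

**Theorem 4.1.** There are absolute constants $\kappa,\varepsilon_0>0$ such that the following holds for all $L\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose a procedure uses a poll of size $s$ to name the winner, with probability at least $2/3$, in every short election $P$ with margin at least $\varepsilon|P|$. Then $s\ge L^{\kappa/\varepsilon}$. The hard elections have $L^{O(1/\varepsilon)}$ candidates.

*Proof sketch.* We build $\Theta(1/\varepsilon)$ stages, each with red and blue candidates. The surviving color passes its advantage to the next stage, which is smaller by a factor $L^{\Omega(1)}$. Each stage also corrects the damage caused by changed ballots. The winner is thus decided among $L^{\Omega(1/\varepsilon)}$ tiny candidates, whose support a small poll cannot measure. ∎

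### 4.2 Running time

ETH asserts that, for some $\xi>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\xi v})$.

**Theorem 4.2.** There is an absolute constant $\kappa>0$ such that the following holds for every fixed $L\ge2$. Consider computing $\operatorname{gap}(P,c)$, or $\operatorname{mar}(P,c)$, within $\varepsilon|P|$ for short $P$. This is NP-hard for $\varepsilon=\kappa\log L/\log n$. Under ETH, with $\varepsilon$ part of the input, it cannot be done in time $2^{L^{\kappa/\varepsilon}}$ times a polynomial.

*Proof sketch.* We start the same chain with a graph. The vertices eliminated first form a nearly independent set, whose size determines the surviving color. ∎

Elections on $r$ candidates can be solved exactly in time $2^{r^{O(1)}}$ times a polynomial. Hence, under ETH, no polynomial-time reduction preserving these distances within $\varepsilon|P|$ can always leave only $L^{o(1/\varepsilon)}$ candidates.

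### 4.3 Surplus transfers

Consider two-seat STV with quota one third of the total weight and weighted inclusive Gregory transfers, as in [7]. If the leading candidate has reached the quota, that candidate is elected. Its ballots then move on, scaled by its surplus divided by its tally. Otherwise a weakest candidate is eliminated. Ballots skip elected and eliminated candidates.

**Proposition 4.3.** Under this rule, naming the winners with probability $2/3$ can require a poll of size $\Omega(\sqrt n)$. This holds with $L=3$, even if replacing a $1/240$ fraction of the ballots cannot change the winners.

Here the order of early eliminations matters, because it determines which ballots are spent on the first seat.

## 5 Conclusion

For single-winner RCV with at most $L$ ranks, the worst-case poll size needed at accuracy $\varepsilon$ is $L^{\Theta(1/\varepsilon)}$. Under ETH, so is the number of candidates that an efficient reduction must keep. Approximate candidate removal is therefore always possible, although the small reduced instances found in practice cannot be explained by ballot length alone.

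Our strategy guarantee needs slack in robustness. We make no claim about approximating the number of additions that gives a bare win. It also remains open which surplus-transfer rules admit an analogue of Theorem 3.2.

## A Algorithmic Framework: Details

Throughout, $R\ge2^{20}$ and $\ln L/\ln R\le\varepsilon/20$.

### A.1 Proof of Lemma 3.1

**Repairing the last rounds.** Choose $\beta\in[R^{-1/2},R^{-1/2}+\eta]$ and $\eta'\in[3\eta,4\eta]$, as multiples of $1/N$ in the integral case. For each of the top $k$ candidates, add a bullet of weight $\beta$ to both $E$ and $X$. The order $\pi$ stays valid, (a) and (b) still hold, and $|E|\le2$.

Next, add to $X$ a bullet of weight $i\eta'$ for the $i$th of the last $\min\{n,R\}$ candidates of $\pi$. By (a), every final segment $S$ with $|S|\le R$ now has two properties:

- $V_F(c,S)\ge V_E(c,S)$ for all $c\in S$;
- the first member of $S$ has the strictly smallest tally in $F$.

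The bullets added to $X$ weigh at most $R^{-1/4}+3/R$.

**Reaching those rounds.** Write $f=f_{F_0}$ and $a=a_{F_0}$. Take $\theta\in[2/R,R^{-1/2}]$, and let $T=S_\theta$ in the modified $E$. Then $T$ contains the top $k$, and $|T|\le2/\theta\le R$. Consequently

$$V_F(c,T)\ge\theta\quad(c\in T),\qquad f(c)\le\theta+\eta\le2\theta\quad(c\notin T).$$

To *trim* a ballot is to delete all its entries outside $T$. Obtain $F^*$ by trimming:

1. all of $X$;
2. every ballot of $F_0$ whose first choice is some $c\notin T$ with $a(c)\ge\theta/L$;
3. for each $c\in T$ with $a(c)\ge\theta/2$, weight $\theta/L$ of the ballots of $F_0$ that count for $c$ in $T$, or all of them if they weigh less.

In the integral case, round the amounts in step 3 up. This costs at most $R/N\le1/R$ more.

Every $c\in T$ now has first-choice weight at least $\theta/L$. If $a(c)\ge\theta/2$, this follows from steps 1 and 3 and $V_F(c,T)\ge\theta$. Otherwise $X$ alone supplies more than $\theta/2\ge\theta/L$.

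Every $c\notin T$ either has no first choices or is mentioned on weight less than $\theta/L$. Any valid count of $F^*$ first eliminates all candidates without first choices, and no ballot moves while it does so. After that, each remaining outsider has a smaller tally than every member of $T$. So the count reaches $T$. Trimming changes no tally within a subset of $T$, and the count then follows $\pi$.

**Choosing the cutoff.** Apart from rounding, the trimmed weight in $F_0$ is at most

$$g(\theta)=\sum_{c:\ f(c)/2\le\theta\le La(c)}f(c)\;+\;\frac{\theta}{L}\,\#\{c:a(c)\ge\theta/2\}.$$

Since $F_0$ is short, $\sum_c f(c)\le1$ and $\sum_c a(c)\le L$. For $f>0$, the inequality $\ln t\le t-1$ gives

$$f\ln\frac{2La}{f}=f\ln(2L^2)+f\ln\frac{a}{Lf}\le f\big(\ln(2L^2)-1\big)+\frac aL.$$

Therefore

$$\int_0^\infty g(\theta)\,\frac{d\theta}{\theta}=\sum_{c:f(c)>0} f(c)\ln\frac{2La(c)}{f(c)}+\frac2L\sum_c a(c)\le\ln(2L^2)+2\le6\ln L.$$

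The interval $[2/R,R^{-1/2}]$ has logarithmic length at least $0.45\ln R$. Some $\theta$ in it thus has $g(\theta)\le14\ln L/\ln R$. Also $R^{-1/4}+4/R\le\ln2/\ln R$. The total cost is at most $15\ln L/\ln R\le3\varepsilon/4$. ∎

### A.2 Proof of Theorem 3.2

First take $|P|=1$. The set $K$ of major candidates has size at most $L/\zeta$. So $P^\flat$ mentions at most $(L+1)/\zeta+1\le R^5$ candidates.

For an ordering $\omega$ of $K$, give each ballot $b$ a vector $\phi_\omega(b)\in\{0,1\}^d$ with these coordinates:

- the constant $1$;
- for each $c\in K$, whether $b$ ranks $c$ first;
- for each final segment $S$ of $\omega$ and each $c\in S$, whether $b$ counts for $c$ in $S$.

Here $d\le(|K|+1)^2\le R^{10}$. Call a short election $P'$ of weight $1$ a *proxy* if

$$a_{P'}(c)\le2\zeta\quad\text{for all }c\notin K,\tag{2}$$

$$\Big|\sum_b\big(P(b)-P'(b)\big)\langle y,\phi_\omega(b)\rangle^+\Big|\le3\zeta\quad\text{for all }\omega\text{ and }\|y\|_1\le1.\tag{3}$$

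**Both constructions give proxies.** The election $P^\flat$ satisfies (2) by construction. It satisfies (3) because the reduction preserves each ballot's vector.

For a poll, Chebyshev's inequality bounds the probability that (2) fails by $\sum_c a_P(c)/(s\zeta^2)\le L/(s\zeta^2)$. For (3), the function $\langle y,\phi_\omega(b)\rangle^+$ takes values in $[0,1]$ and is $1$-Lipschitz in $y$ for the $\ell_1$ norm. It suffices to have error at most $\zeta$ on a $\zeta$-net of the unit ball, and there is such a net of size at most $(3/\zeta)^d$. By Hoeffding's inequality, this fails with probability at most

$$2\,|K|!\,(3/\zeta)^d\exp(-2s\zeta^2).$$

For $s\ge R^{20}$, the two failure probabilities sum to less than $1/R$.

**Imitating removals.** Let $Q,Q'$ be $P$ and a proxy, in either order. For a function $w$ from ballots to $[0,1]$, let $wQ$ have weights $w(b)Q(b)$. Fix $\omega$, write $\phi=\phi_\omega$, and put $z=\sum_b w(b)Q(b)\phi(b)$. By the minimax theorem, with $w'$ also ranging over functions into $[0,1]$,

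$$\min_{w'}\Big\|z-\sum_b w'(b)Q'(b)\phi(b)\Big\|_\infty=\max_{\|y\|_1\le1}\Big(\langle y,z\rangle-\sum_bQ'(b)\langle y,\phi(b)\rangle^+\Big)\le3\zeta.\tag{4}$$

The inequality uses $\langle y,z\rangle\le\sum_bQ(b)\langle y,\phi(b)\rangle^+$ and (3). Take a minimizer $w'$.

Suppose $\omega$ is the restriction of an order $\pi$, and $S$ is a final segment of $\pi$ with $|S|\le R$. In either election, ballots mentioning a member of $S\setminus K$ weigh at most $2R\zeta$. Passing from $S\cap K$ to $S$ therefore lowers a major candidate's tally by between $0$ and $2R\zeta$. Minor candidates have tallies and first-choice weights in $[0,2\zeta]$.

It follows that $wQ$ and $w'Q'$ agree within $3\zeta+2R\zeta\le\eta$ on all tallies in such segments, on all first-choice weights, and on total weight.

**Comparing distances.** Rescale so that $|P+A|=1$, which only shrinks these errors. Let $E$ attain $\Delta=\Delta(Q+A,G)$, with valid order $\pi$ meeting the goal. Write $E=wQ+wA+X$ with $|X|=\Delta$. Choose $w'$ as above and put $F_0=w'Q'+wA$.

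Then $F_0\le Q'+A$, $|F_0|\ge1-\Delta-\eta$, and Lemma 3.1 applies to $F_0+X$. The resulting election meets $G$. It arises from $Q'+A$ by removing at most $\Delta+\eta+3\varepsilon/4$ and adding at most $\Delta+3\varepsilon/4$. Lemma 2.2 gives $\Delta(Q'+A,G)\le\Delta+\varepsilon$. Exchanging $Q$ and $Q'$ proves (1). ∎

### A.3 Proof of Theorem 3.3

**Exact computation.** Suppose an election mentions $r$ candidates. We first show that its gap and margin for $c$ can be computed using only those candidates, $c$, and $k$ others (or all others, if there are fewer).

Take an optimal replacement with valid order $\pi$. Let $W$ consist of the $r$ mentioned candidates, $c$, and the top $k$. From each new ballot, delete the entries for which it never counts. This changes no tally along $\pi$, and each new ballot now lists its entries in the order $\pi$. Next delete its entries outside $W$.

Before and after this second deletion, a new ballot counts for $y\in W$ in $y$'s last round exactly when it lists $y$. So $y$'s tally in that round is unchanged, and the other members of $W$ lose nothing. Hence it is valid to eliminate the candidates outside $W$ first, at tally zero, and then follow $\pi$. Unmentioned candidates other than $c$ are interchangeable, which proves the claim.

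For each order of the retained candidates, minimizing the replaced weight is a linear program over their possible ballots. The total time is $2^{(r+k)^{O(1)}}$ times a polynomial. With Theorem 3.2, this proves (i).

**Strategies.** Apply Theorem 3.2 with $\varepsilon'=\varepsilon/20$. Let $s=R^{O(1)}$ be the corresponding poll size, and let $P'$ be the reduced or polled election.

Consider the strategies made of $s$ equally weighted short ballots, with total weight a multiple of $\varepsilon'$ in $[0,5]$. Up to renaming unmentioned candidates other than $c$, there are $2^{R^{O(1)}}$ of them. Output a lightest one with $\operatorname{mar}(P'+A,c)\ge\rho+6\varepsilon'$. Since $|P+A|\le6$, it is $\rho$-robust by (1).

Bullets for $c$ of weight $1+2(\rho+\varepsilon)\le5$ are $(\rho+\varepsilon)$-robust, because $c$ keeps a strict majority after any change of weight below $\rho+\varepsilon$. So it suffices to compare the output with an arbitrary $(\rho+\varepsilon)$-robust $A^*$ of weight at most $5$. Make three changes:

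1. Scale $A^*$ down to the nearest multiple of $\varepsilon'$ in total weight. By Lemma 2.2, the margin falls by at most $\varepsilon'$.
2. If it is nonzero, replace it by a poll of itself of size $s$. By Theorem 3.2, with $P$ as the addition, some such poll loses at most $6\varepsilon'$.
3. Replace $P$ by $P'$, losing at most $6\varepsilon'$.

The remaining margin is at least $\rho+7\varepsilon'$. The search therefore contains an acceptable strategy no heavier than $A^*$. ∎

### A.4 Proof of Proposition 3.4

The lower bound is immediate. For the upper bound, assume $\varepsilon<1$ and give each voter weight $1/N$. Scale an election attaining $\Delta=\Delta(P,G)$ by $1-\varepsilon$. This gives $E=wP+X$, with a valid order $\pi$ meeting the goal and $|wP|\ge1-\Delta-\varepsilon$. Let $\omega$ be the restriction of $\pi$ to $K$.

Consider the fractional selections of voters that have the same sum of vectors $\phi_\omega$ as $wP$. A vertex of this polytope has at most $d$ fractional coordinates. Round them down to obtain $F_0$, changing each coordinate of the sum by at most $d/N\le\zeta$.

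By Carathéodory's theorem, at most $R^2$ ballot types reproduce the total weight of $X$ and its tallies in the last $R$ rounds. Round their weights down to multiples of $1/N$, with error at most $R^2/N\le\zeta$.

As after (4), these integral elections satisfy the hypotheses of Lemma 3.1. The resulting $F^*$ weighs at most $1-\varepsilon+3\varepsilon/4$. It retains original ballots of weight at least $1-\Delta-2\varepsilon$. Pad it with blanks to weight $1$. ∎

## B Theoretical Analysis of the Limits: Details

### B.1 A chain that withstands changed ballots

Put $q=100$ and $\delta_0=10^{-7}$. Let $h\ge0$ be the largest integer with $2q^h\le L$. Fix $D\ge1$.

**Candidates.** There are stages $0,\dots,D$, each with $n_i$ red and $n_i$ blue candidates. Stage $0$ has one of each color, regarded as trees of height $0$. For $i\ge1$, the candidates of each color are the leaves of $\lceil5n_{i-1}/4\rceil$ complete $q$-ary trees of height $h$. We identify a node with the set of leaves below it. Put

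$$u_0=1,\qquad u_i=\tfrac45q^{-h}u_{i-1},\qquad \mu_i=n_iu_i.$$

Since $n_{i-1}\ge(5/4)^{i-1}$, we have $1\le\mu_i/\mu_{i-1}\le1+(4/5)^i$. Since $L<200q^h$, we have $L^{1/25}\le\frac54q^h\le n_i/n_{i-1}\le L$. Thus

$$1\le\mu_{i-1}\le\mu_i\le\min\{2\mu_{i-1},55\},\qquad L^{D/25}\le n_D\le L^D.\tag{5}$$

**Ballots.** Stage $0$ has ballots [red, blue] and [blue, red], each of weight $1/2$.

For $i\ge1$, the stage-$i$ ballots have total weight $\mu_i$, distributed exactly according to the following experiment. Choose a *leading color* uniformly. Independently choose a uniform leaf $x$ of that color and a uniform leaf $y$ of the other. Write $x^j,y^j$ for their ancestors of height $j$. List the nodes

$$x^0,\ y^0,\ x^1,\ y^1,\ \dots,\ x^{h-1},\ y^{h-1},\ x^h,$$

where listing a node means appending its unlisted leaves in a fixed order. With probability $1/2$, finish by listing $y^h$. Otherwise finish with one uniform stage-$(i-1)$ candidate of the non-leading color. These ballots have at most $2q^h\le L$ entries.

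The ballots of the second kind form the red and blue *feeds* of stage $i-1$, named after the color of their last entry.

Stage $D$ is fed by further candidates, called *sources*. Its feed ballots have the form $[z,c]$, where $z$ is a source and $c$ is an independent uniform stage-$D$ candidate of the feed's color. There may also be short ballots mentioning only sources. We require that:

- each feed of stage $D$ weighs between $\mu_D/4$ and $\mu_D/2$;
- each source is mentioned on weight at most $1$;
- ballots starting with a source weigh at most $4\mu_D$ in total.

Call the whole election $P$. By (5), $|P|\le55(D+5)$. At every stage $i$, each candidate is the last entry of feed ballots of weight between $u_i/4$ and $u_i/2$.

Now replace weight at most $\delta\le\delta_0$ of $P$, and fix any valid order of the result. The sets $S_x$ refer to this order. A feed ballot is *held at $x$* if some entry before its last lies in $S_x$. Stage $i$ is *primed for red* if, measured by the weights in $P$,

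- at most $1/20$ of its red feed is held at $0.49u_i$, and
- at least $19/20$ of its blue feed is held at $0.55u_i$.

The last entry is independent of the others, so these proportions also hold for each candidate's own feed.

**Lemma B.1.** If stage $D$ is primed for red, the red candidate of stage $0$ wins. The same holds with the colors exchanged.

*Proof.* Suppose stage $i$ is primed for red, and write $u=u_i$ and $\mu=\mu_i$.

A ballot *belongs to* a red leaf if it is a stage-$i$ ballot for which that leaf was chosen, or a feed ballot ending in that leaf. A red node $W$ is *bad* if the removed ballots belonging to its leaves weigh more than $|W|u/100$. A red leaf is *clean* if it lies in no bad node. A red node is *good* if it contains a clean leaf. A good node is not bad, and it has a good child unless it is a leaf.

The maximal bad nodes are disjoint, so at most $100\delta/u$ red leaves are unclean. They form at most a $100\delta$ fraction of the red leaves, and their stage-$i$ ballots weigh at most $100\delta$.

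Put $\alpha=4040\delta$, so that $q\alpha\le1/20$. At height $j$, write $U=q^ju$. Each color has $\mu/U$ nodes at that height. We prove two statements by induction on $j$:

- **(I$_j$)** Every good red node of height $j$ intersects $S_{0.7U}$.
- **(II$_j$)** At most $\alpha\mu/U$ blue candidates of stage $i$ lie in $S_{0.55U}$.

*Proof of (I$_0$).* A clean leaf has first-choice weight at least $0.49u$, so it lies in $S_{0.49u}$. By priming, its tally there is at least

$$\Big(\frac12+\frac{19}{20}\cdot\frac14-\frac1{100}\Big)u>0.7u.$$

*Proof of (I$_j$) for $j\ge1$.* Let $W$ be good, and put $S=S_{0.55U/q}$. By (I$_{j-1}$), $W$ intersects $S$. By (II$_{j-1}$), at most a $q\alpha$ fraction of the blue height-$j$ nodes intersect $S$.

The stage-$i$ ballots with red leaf in $W$ weigh $U$. For each choice of leaves, at least three quarters of them list all of $W$. If the blue leaf's height-$j$ ancestor misses $S$, they do so before listing any other member of $S$. After the removals, such ballots weigh at least

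$$\Big(\frac34\cdot\frac{19}{20}-\frac1{100}\Big)U>0.7U.$$

Lemma 2.1(iii) gives (I$_j$).

*Proof of (II$_j$) from (I$_j$).* Put $S=S_{0.55U}$. Call a ballot *exceptional* if it is new, or is a stage-$i$ ballot with an unclean red leaf. Exceptional ballots weigh at most $101\delta$.

Let $c\in S$ be a blue candidate of stage $i$. On any non-exceptional stage-$i$ ballot, the red leaf's height-$j$ ancestor intersects $S$. That ballot can therefore count for $c$ only in two cases:

- Blue leads, and the blue leaf lies below $c$'s height-$j$ ancestor. These ballots weigh at most $U/2$.
- Red leads, $j\ge1$, and the blue leaf lies below $c$'s height-$(j-1)$ ancestor. These weigh at most $U/(2q)$.

If $j=0$, the feed gives $c$ at most $U/40$, by priming. If $j\ge1$, it gives at most $u/2\le U/(2q)$. In both cases, non-exceptional ballots give $c$ at most $0.525U$. So $c$ needs at least $0.025U$ from exceptional ballots. There are at most $4040\delta/U\le\alpha\mu/U$ such candidates. This completes the induction.

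*Passing to the next stage.* Suppose $i\ge1$, and take $U=q^hu=0.8u_{i-1}$. Then

$$0.49u_{i-1}\ge0.55U,\qquad 0.55u_{i-1}\le0.7U.$$

A blue feed ballot for stage $i-1$ lists a whole red tree. By (I$_h$), it is held at $0.55u_{i-1}$ whenever its red leaf is clean. This covers a fraction at least $1-100\delta$.

A red feed ballot is held at $0.49u_{i-1}$ only if $S_{0.55U}$ intersects its blue tree or, when $h\ge1$, its red node of height $h-1$. By (II$_h$), the first event has probability at most $\alpha$.

For the second event, ballots mentioning red stage-$i$ candidates weigh at most $3\mu/2+\delta$. So at most $3\mu/U$ of those candidates lie in $S_{0.55U}$. There are $q\mu/U$ red nodes of height $h-1$, giving probability at most $3/q$. Since $\alpha+3/q\le1/20$, stage $i-1$ is primed for red.

*The last stage.* It follows that stage $0$ is primed. Its red candidate is clean and lies in $S_{0.7}$. Its blue candidate lies outside $S_{0.55}$, since $\alpha<1$. The red candidate's level is therefore at least $1+19/80-\delta>1.23$.

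A candidate of stage $i\ge1$ is mentioned on weight at most $q^hu_i+u_i/2+\delta\le1.2+\delta$. A source is mentioned on weight at most $1+\delta$. So the red candidate of stage $0$ has the strictly largest level and wins. ∎

### B.2 Proof of Theorem 4.1

Take $D=\lfloor\delta_0/(55\varepsilon)\rfloor-5$, $u=u_D$, and $m=\lceil n_D/4\rceil$. Then $mu\in[\mu_D/4,\mu_D/2]$. Give each color its own pool of $4m$ sources.

In the election $P_{\rm red}$, the red feed uses all $4m$ sources of its pool, with weight $u/4$ each. The blue feed uses a uniformly random $m$-subset of its pool, with weight $u$ each. Define $P_{\rm blue}$ by exchanging the colors.

**The margins are large.** Replace weight at most $\delta_0$ in $P_{\rm red}$. A red-feed source in $S_{0.49u}$ holds new weight at least $0.24u$, so such sources carry at most $2\delta_0$ of the red feed. A used blue-feed source outside $S_{0.55u}$ has lost at least $0.45u$, so such sources carry at most $3\delta_0$ of the blue feed.

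Each feed weighs at least $1/4$, so stage $D$ is primed for red. By Lemma B.1, red wins with margin at least $\delta_0\ge\varepsilon|P_{\rm red}|$. The same holds for blue in $P_{\rm blue}$.

**Small polls cannot tell the elections apart.** If source names are hidden, polls from the two elections have the same distribution. Condition on this censored poll. In either election, a source name repeats with probability at most $s^2/(2m)$. Given no repetition, and averaging over the random subset, the names from each pool form a uniform sequence of distinct names.

The two poll distributions thus have total variation distance at most $s^2/(2m)$. Success probability $2/3$ requires distance at least $1/3$. Hence

$$s^2\ge\frac{2m}3\ge\frac{L^{D/25}}6.$$

For small enough absolute constants $\varepsilon_0$ and $\kappa$, this gives $s\ge L^{\kappa/\varepsilon}$. The bound on the number of candidates follows from (5). ∎

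### B.3 Proof of Theorem 4.2

We use the gap hardness of independent set in bounded degree [2], in the following form. There is a constant $0<\gamma\le1/2$ such that, given a graph of maximum degree $3$ on $\nu$ vertices and a rational $0\le\sigma\le1/2$, it is NP-hard to distinguish:

- **Yes:** some independent set has size at least $(\sigma+\gamma)\nu$;
- **No:** every independent set has size at most $(\sigma-\gamma)\nu$.

Take $D=\lceil25\log\nu/\log L\rceil$, so that $\nu\le n_D\le L\nu^{25}$. Use disjoint copies of the graph to obtain $m\in[1.25n_D,2.5n_D]$ vertices.

The sources are these vertices and two sets $Y_{\rm red},Y_{\rm blue}$ of size $m$. In this proof, source weights and levels are given in units of $t=u_D/10$.

- Each vertex $v$ has a ballot $[v,v']$ of weight $1$ for each neighbor $v'$. It has weight $1$ spread evenly over $[v,y]$ with $y\in Y_{\rm blue}$. Bullets bring its first-choice weight to $4$.
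- Each $y\in Y_{\rm blue}$ has weight $2$ spread evenly over $[y,y']$ with $y'\in Y_{\rm red}$, and weight $2$ of red feed.
- Each $y\in Y_{\rm red}$ has weight $2$ spread evenly over $[y,y']$ with $y'\in Y_{\rm blue}$, weight $2$ of blue feed, and a bullet of weight $\sigma$.

Since $mt\in[\mu_D/8,\mu_D/4]$, the requirements of Section B.1 hold. For fixed $L$, the election has polynomial size.

**Yes case.** Every first-choice weight is at least $4$, and those in the chain are at least $5$. It is valid to begin by eliminating a maximum independent set, each member at tally $4$. The other vertices then have at least $5$, and each member of $Y_{\rm blue}$ has more than $4+\sigma$.

All of $Y_{\rm red}$ is eliminated next, at level $4+\sigma<4.9$. Each member of $Y_{\rm blue}$ then has at least $6$. Stage $D$ is primed for blue, so blue wins in a valid order of $P$ itself.

**No case.** Replace at most $\delta=\min\{\delta_0,\gamma^2/640\}$ of the unscaled weight. In units of $t$, this is at most $\lambda m$, where $\lambda=\gamma^2/80$. Fix a valid order and put $x=4+\sigma-\gamma/2\le4.5$.

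Call a vertex *touched* if the removed ballots mentioning it weigh more than $1/2$. At most $4\lambda m$ vertices are touched. An untouched vertex that outlasts a neighbor has level at least $4.5$. The untouched vertices outside $S_x$ are therefore independent. So at most $(\sigma-\gamma+4\lambda)m$ vertices lie outside $S_x$.

Call a member of $Y_{\rm red}$ *intact* if the removed ballots mentioning it weigh at most $\gamma/2$. Intact members lie in $S_x$, and all but a fraction $2\lambda/\gamma\le1/20$ are intact. A member of $Y_{\rm blue}\cap S_x$ thus receives, from unchanged ballots, at most

$$4+(\sigma-\gamma+4\lambda)+4\lambda/\gamma\le x-\gamma/4.$$

It needs new weight at least $\gamma/4$. Hence at most a fraction $4\lambda/\gamma\le1/20$ of $Y_{\rm blue}$ lies in $S_x$.

Each intact member of $Y_{\rm red}$ then has level at least $4+1.9-\gamma/2>5.5$. Stage $D$ is primed for red, and red wins by Lemma B.1.

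**Consequences.** The gap of the stage-$0$ blue candidate and the margin of the red one are both $0$ in the Yes case. Both are at least $\delta$ in the No case. Accuracy $\varepsilon=\delta/(165(D+5))$ distinguishes the cases. By (5), $D\le25\log n/\log L$, which gives the NP-hardness statement for small enough $\kappa$.

For this $\varepsilon$,

$$L^{\kappa/\varepsilon}\le(L^6\nu^{25})^{165\kappa/\delta}.$$

The reduction from 3-SAT makes $\nu$ polynomial in the number of variables, with an exponent independent of $L$. For a small enough absolute $\kappa$, the displayed quantity is sublinear in that number. The stated running time would then contradict ETH. ∎

### B.4 Proof of Proposition 4.3

Candidates $c_0,c_1,c_2$ have bullets of weights $2,3,3$. Take $m\ge10$ and $u=1/(2m)$, and two pools $Z_1,Z_2$ of $4m$ sources each. Each $z\in Z_1$ has a ballot $[z,c_0,c_1]$ of weight $u$. Each $z$ in a random $m$-subset of $Z_2$ has a ballot $[z,c_0,c_2]$ of weight $4u$. The total weight is $12$ and the quota is $4$.

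Replace weight at most $\delta=1/20$. A source's tally never exceeds $4u+\delta\le1/4$, so no $c_i$ is eliminated while a source remains. Until $c_0$ is elected, $c_1$ and $c_2$ have at most $3+\delta$. Eliminating every source would give $c_0$ at least $6-\delta$. So $c_0$ is elected first, with surplus at most $1/4$.

Let $t_j$ be the unchanged weight from $Z_j$ that $c_0$ holds when elected. We claim that $t_1\ge2-2\delta$.

- Suppose every source eliminated so far had tally below $2u$. Each used, eliminated member of $Z_2$ then lost more than half its weight, so $t_2\le\delta$. Reaching the quota forces $t_1\ge2-2\delta$.
- Otherwise, at some earlier round, every remaining member of $Z_1$ had tally at least $2u$, including new weight at least $u$. Those members held unchanged weight at most $\delta$ in total. Again $t_1\ge2-2\delta$.

It follows that $t_2\le1/4+3\delta$. Candidate $c_1$ never exceeds $3+3\delta+1/4<4$. Eliminating every source would give $c_2$ at least $5-\delta-t_2>4$. The winners are therefore $c_0$ and $c_2$.

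Exchanging the indices $1$ and $2$ gives an election won by $c_0$ and $c_1$. As in Section B.2, polls from the two elections have total variation distance at most $s^2/(2m)$. Since $n=8m+3$, distinguishing them requires $s=\Omega(\sqrt n)$. ∎
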